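\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,cite}
\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\thesection-\Alph{subsection}}
\renewcommand\thesubsubsection{\arabic{subsubsection})}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newcommand\PR{\mathbb P}
\newcommand\EXP{\mathbb E}
\newcommand\reals{\mathbb R}
\newcommand\MEAN[1]{\langle #1\rangle}
\newcommand\TM[1]{[\![#1]\!]}
\newcommand\TRANS{\intercal}
\newcommand\eps{\varepsilon}
\newcommand\cE{\mathcal E}
\newcommand\cS{\mathcal S}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\med{med}
\DeclareMathOperator\Var{Var}
\newcommand\important[1]{\textbf{\itshape #1}}

\begin{document}

\title{\bf Limits of Mean-Field Sharing for Unstable LQG Subsystems\\
with Noisy Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
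\maketitle

\begin{abstract}
A team of $n$ identical time-invariant LQG subsystems is considered under the
average cost criterion. Each controller sees its own state in noise and the
mean-field exactly. The model is stabilizable and detectable, its local cost
weights and noise covariances are positive definite, and the mean-field has
weight $p$ in the cost. We bound the gap between the optimal decentralized and
centralized costs, allowing all measurable strategies, with constants that
depend on neither $n$ nor $p$. Let $\lambda=(1+p)/n\ge2$. For unstable
subsystems and $n\ge3$, the gap has order $\lambda/\log\lambda$, and identical
linear laws attain this order. For two unstable subsystems it is
$\lambda^{2/3}$ up to logarithms, although the best affine strategy still has a
gap of order $\lambda/\log\lambda$. If the spectral radius is one, the order is
$\lambda^{(2m-1)/(4m)}$ for all $n\ge2$, where $m$ is the size of the largest
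Jordan block on the unit circle. The first result comes from a trade-off: with
three or more unstable subsystems, bringing the prediction error of the
mean-field within a factor $1+\eps$ of its minimum forces local variance
$e^{\Omega(1/\eps)}$. Its proof treats the mean-field as a linearity test on
the control laws.
\end{abstract}

\section{Introduction}

\subsection{Motivation and literature overview}

A population of similar devices often has two tasks. Each device must regulate
its own state, and together they must keep their average steady. Broadcasting
that average is a cheap way to coordinate them. We ask how much is lost when
nothing else is broadcast.

Arabneydi and Mahajan~\cite{AM} study this information structure, called
mean-field sharing, for LQG subsystems. They prove that it achieves the
centralized cost when local states are observed perfectly. They assert the same
for noisy local observations, and remark that their results carry over to an
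infinite horizon. The assertion for noisy observations is incorrect. Its proof
treats the subsystems as conditionally independent, but conditioning on their
average correlates them. Section~\ref{sec:example} gives a two-step
counterexample. The centralized law needs the average of the local
\emph{estimates}. That average is available when the average measurement is
shared, as in the later model of Arabneydi and Aghdam~\cite{AA}.

One might hope that the defect is harmless. For a fixed cost function, using the
mean-field in place of the missing average costs $O(1/n)$, a familiar rate in
mean-field control~\cite{HY}. However, this bound grows linearly with the weight
$p$ on the mean-field, and large weights are natural. A penalty on the square of
the \emph{total} state makes $p$ proportional to $n$. Hard coordination
requirements, such as those in~\cite{MM}, correspond to infinite weights.

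It is not obvious how much of this loss can be avoided. The information
structure is nonclassical, because controllers can signal through the
mean-field. In such problems nonlinear laws may beat linear ones~\cite{W}, even
by an unbounded factor~\cite{MS}. The closest results in kind are the
constant-factor characterizations of Witsenhausen's problem~\cite{GPS} and of
the scalar two-controller average cost problem~\cite{PS}. Those concern two
controllers acting on one plant. We know of no earlier published lower bound on
the gap in the noisy model of~\cite{AM}.

\subsection{Contributions and salient features of the results}

We consider the time-invariant model of~\cite{AM} under stabilizability,
detectability and positive definiteness assumptions, in any state dimension.
The effective weight of the mean-field turns out to be $\lambda=(1+p)/n$.

A centralized controller can minimize the prediction error of the mean-field
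and keep the local variances bounded at the same time. \important{Under
mean-field sharing with three or more unstable subsystems, coming within a
factor $1+\eps$ of that minimum requires local variance $e^{\Theta(1/\eps)}$}
as $\eps\to0$. Consequently the gap to the centralized cost has order
$\lambda/\log\lambda$ for large $\lambda$. Identical linear laws that act in
periodic bursts attain this order, so nonlinear or non-identical laws reduce the
gap by at most a constant factor.

\important{Two unstable subsystems behave differently.} Their local variance
need only be $\eps^{-2}$ and their gap is $\lambda^{2/3}$, both tight up to
logarithms. Affine laws still need exponential variance. Thus the noisy model
of~\cite{AM} contains instances in which no affine strategy is optimal.

\important{When the spectral radius is one, the gap follows a power law set by
the Jordan form}, for every $n\ge2$. Identical time-invariant linear laws attain
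it.

The main lower bound adapts the self-correction idea of the
Blum--Luby--Rubinfeld linearity test~\cite{BLR} and the doubling argument of
Hyers~\cite{Hy}. The added difficulty is that the laws being tested also
generate the distribution on which they are tested. The lower bound for $n=2$ is
a quantitative form of the continuity argument known as Buridan's
principle~\cite{La}. Our constructions use quantization, as in~\cite{MS,PS}, and
low-gain feedback~\cite{Lin}.

\section{Problem formulation and the main results}

\subsection{Notation}

We write $X_{1:t}=(X_1,\dots,X_t)$. For variables $X^1,\dots,X^n$, let
$\MEAN X=\frac1n\sum_iX^i$ and $\bar X^i=X^i-\MEAN X$. The Euclidean norm of a
vector, or of a finite sequence of vectors, is $|\cdot|$. Matrices act on
sequences term by term. The variance of a random vector is the trace of its
covariance, and $\mu(f)=\int f\,d\mu$.

Positive constants $c,C$ may change from line to line. They depend only on the
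matrices of the model, and never on $n$, $p$, the horizon or the strategy. We
write $f\asymp f'$ for $cf'\le f\le Cf'$.

\subsection{Model and problem formulation}

\subsubsection{System dynamics}
There are $n\ge2$ subsystems, with states $X^i_t\in\reals^d$ and mean-field
$Z_t=\MEAN{X_t}$. They evolve as
\[
 X^i_{t+1}=AX^i_t+BU^i_t+DZ_t+W^i_t .
\]
Let $\varrho$ be the spectral radius of $A$. We call the subsystems
\emph{unstable} if $\varrho>1$. If $\varrho=1$, let $m$ be the largest size of a
Jordan block of $A$ whose eigenvalue has modulus one.

\subsubsection{Per-step cost}
For a weight $p\ge0$, the cost at time $t$ is
\[
 c_t=\frac1n\sum_{i=1}^n\big[{X^i_t}^\TRANS QX^i_t+{U^i_t}^\TRANS RU^i_t\big]
 +p|Z_t|^2 .
\]

\subsubsection{Observation model and information structure}
Controller $i$ observes $Y^i_t=C^xX^i_t+C^zZ_t+V^i_t$ and $Z_t$, and chooses
\[
 U^i_t=g^i_t(Y^i_{1:t},U^i_{1:t-1},Z_{1:t}).
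\]
The laws $g^i_t$ are arbitrary Borel functions for which
$\EXP|U^i_t|^2<\infty$. A \emph{centralized} strategy may use the observations
of all controllers. The variables $X^i_1,W^i_t,V^i_t$ are independent, centered
and Gaussian, with covariances $\Sigma_X,\Sigma_W,\Sigma_V$. We assume throughout:
\begin{itemize}
\item[(A)] $(A,B)$ and $(A+D,B)$ are stabilizable, $(A,C^x)$ is detectable, and
$Q,R,\Sigma_W,\Sigma_V$ are positive definite.
\end{itemize}

\subsubsection{The optimization problem}
Let $J(\mathbf g)=\limsup_T\frac1T\sum_{t=1}^T\EXP c_t$. Denote its infimum over
decentralized strategies by $J^*$, and over centralized strategies by $\bar J^*$.

\begin{problem}
Find the order of the gap $\Delta=J^*-\bar J^*$ as a function of $n$ and $p$.
\end{problem}

The answer is governed by two quantities that do not involve the cost weights:
\[
 \cE_T=\frac1T\sum_{t=1}^T\Big(n\,\EXP\big|Z_{t+1}-\EXP[Z_{t+1}\mid Z_{1:t}]\big|^2
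 -\tr\Sigma_W\Big),\qquad
 \cS_T=\frac1{nT}\sum_{t=1}^T\sum_{i=1}^n\EXP|\bar X^i_t|^2 .
\]
The first is the \emph{excess prediction error} of the mean-field, and it is
nonnegative. The second is the \emph{local variance}. Let $\cS^*(\eps)$ be the
infimum of $\limsup_T\cS_T$ over decentralized strategies with
$\limsup_T\cE_T\le\eps$. For comparison, the optimal centralized
law~\eqref{eq:central} below has $\cE_T=0$ and $\cS_T\le C$.

\subsection{The main results}

\subsubsection{Prediction error versus local variance}

\begin{theorem}\label{thm:trade}
Assume (A). There is $\eps_0>0$, independent of $n$, such that the following
hold for $0<\eps\le\eps_0$.
\begin{enumerate}
\item[(a)] If $\varrho>1$ and $n\ge3$, then
$e^{c/\eps}\le\cS^*(\eps)\le e^{C/\eps}$.
\item[(b)] If $\varrho>1$ and $n=2$, then
\[
 c\,\eps^{-2}\big(\log\tfrac1\eps\big)^{-4d-9}\le\cS^*(\eps)
 \le C\eps^{-2}\big(\log\tfrac1\eps\big)^{3}.
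\]
If only affine strategies are allowed, the bounds in (a) hold instead.
\item[(c)] If $\varrho=1$ and $n\ge2$, then
$\cS^*(\eps)\asymp\eps^{-(2m-1)/(2m+1)}$.
\end{enumerate}
Each lower bound also holds for $\cS_T$ at every finite horizon $T\ge1/\eps$ at
which $\cE_T\le\eps$.
\end{theorem}

\subsubsection{The gap to the centralized cost}

\begin{theorem}\label{thm:gap}
Assume (A) and let $\lambda=(1+p)/n$. If $\varrho<1$, then
$\Delta\le C\min(\lambda,1)$. If $\varrho\ge1$ and $\lambda\le2$, then
$\Delta\asymp\lambda$. For $\lambda\ge2$:
\begin{enumerate}
\item[(a)] If $\varrho>1$ and $n\ge3$, then $\Delta\asymp\lambda/\log\lambda$.
\item[(b)] If $\varrho>1$ and $n=2$, then
$c\lambda^{2/3}(\log\lambda)^{-4d-9}\le\Delta\le C\lambda^{2/3}\log\lambda$.
If only affine strategies are allowed, the gap has order $\lambda/\log\lambda$.
\item[(c)] If $\varrho=1$ and $n\ge2$, then $\Delta\asymp\lambda^{(2m-1)/(4m)}$.
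\end{enumerate}
In both theorems, the upper bounds in (a) and (c) are attained by linear laws
that are identical across subsystems.
\end{theorem}

\section{Proof of the main results}

We first split the cost into a local part and a mean-field part. For the lower
bounds we then freeze the mean-field on a window of time. This leaves an
auxiliary system of at most three agents, whose weighted states sum to zero and
whose weighted actions nearly do. Sensor noise forces each action to be
insensitive to unit shifts of the state. With three agents, the response to a
shift is also nearly additive. The actions are then too insensitive to large
shifts to stop an unstable mode.

\subsection{Splitting the cost}

As in \cite[Lemma~1]{AM}, $c_t=c^x_t+c^z_t$, where
\[
 c^x_t=\frac1n\sum_i\big[(\bar X^i_t)^\TRANS Q\bar X^i_t
 +(\bar U^i_t)^\TRANS R\bar U^i_t\big],\qquad
 c^z_t=Z_t^\TRANS(Q+pI)Z_t+\MEAN{U_t}^\TRANS R\MEAN{U_t}.
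\]
Let $J_1$ and $K^x$ be the optimal average cost and feedback gain of the single
LQG system $(A,B,C^x,Q,R)$. An orthogonal change of the subsystem index turns
the deviations $\bar X^i$ into $n-1$ copies of this system. Their noises are
independent of each other and of the averaged noises. Hence, even for
centralized strategies,
\begin{equation}\label{eq:local}
 \liminf_T\frac1T\sum_{t\le T}\EXP c^x_t\ge(1-\tfrac1n)J_1 .
\end{equation}
Let $M^z$ and $K^z$ be the stabilizing Riccati solution and gain for
$(A+D,B,Q+pI,R)$. Then $c(1+p)I\preceq M^z\preceq C(1+p)I$, where the upper
bound comes from any fixed stabilizing gain. Put
$\tilde U^i_t=U^i_t-K^zZ_t$. Completing squares gives
\begin{multline}\label{eq:square}
 \sum_{t\le T}\EXP c^z_t=\frac Tn\tr(M^z\Sigma_W)
 +\EXP\big[Z_1^\TRANS M^zZ_1-Z_{T+1}^\TRANS M^zZ_{T+1}\big]\\
 +\sum_{t\le T}\EXP\,\MEAN{\tilde U_t}^\TRANS(R+B^\TRANS M^zB)\MEAN{\tilde U_t}.
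\end{multline}
If $J(\mathbf g)<\infty$, then $\EXP|Z_{T+1}|^2$ is bounded along some sequence
of horizons.

Let $\hat X^i_t$ be the steady-state Kalman filter of subsystem $i$, with $U^i$
and $Z$ treated as known inputs. The errors $E^i_t=X^i_t-\hat X^i_t$ are
Gaussian, i.i.d.\ across $i$, and unaffected by the strategy. Each is the output
of a fixed stable filter driven by the local noises. By \eqref{eq:local} and
\eqref{eq:square}, $\bar J^*=(1-\frac1n)J_1+\frac1n\tr(M^z\Sigma_W)$, and this
value is attained by
\begin{equation}\label{eq:central}
 \tilde U^i_t=K^x\big(\hat X^i_t-\MEAN{\hat X_t}\big).
\end{equation}

Now let $\hat U_t=\EXP[\MEAN{U_t}\mid Z_{1:t}]$ and define
\[
 e_t=\sqrt n\,B(\MEAN{U_t}-\hat U_t),\qquad
 o_t=\sqrt n\big(Z_{t+1}-\EXP[Z_{t+1}\mid Z_{1:t}]\big)=\sqrt n\MEAN{W_t}+e_t .
\]
Then $\cE_T=\frac1T\sum_t\EXP|e_t|^2$ and
$\EXP|e_t|^2\le n\EXP|B\MEAN{\tilde U_t}|^2$. Thus every strategy of finite cost
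satisfies
\begin{equation}\label{eq:sandwich}
 c\lambda\cE+(c\cS-C)^+\le J(\mathbf g)-\bar J^*
 \le\limsup_T\frac1T\sum_{t\le T}
 \EXP\big[c^x_t+C\lambda n|\MEAN{\tilde U_t}|^2\big]-(1-\tfrac1n)J_1
\end{equation}
for some limit point $(\cE,\cS)$ of $(\cE_T,\cS_T)$.

\subsection{The auxiliary system}

\subsubsection{Tools}
The Hellinger distance $H(\mu,\mu')=\|\sqrt{d\mu}-\sqrt{d\mu'}\|_2$ satisfies
$H^2\le\mathrm{KL}$, the relative entropy. It also satisfies
\begin{equation}\label{eq:transfer}
 \mu(f)\le2\mu'(f)+2H(\mu,\mu')^2\qquad(0\le f\le1).
\end{equation}

For a random vector $\xi$, let $\TM\xi=\EXP\min(|\xi|^2,1)$, and let $\med\xi$
be the vector of lower medians of its coordinates. For every constant vector
$y$, in any dimension,
\begin{equation}\label{eq:median}
 \min(|\med\xi-y|^2,1)\le4\TM{\xi-y},\qquad
 \TM{\xi-\med\xi}\le10\TM{\xi-y}.
\end{equation}
Indeed, suppose $\TM{\xi-y}\le\frac14$. For each coordinate $l$, the events
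$|\xi-y|\le1$ and $|\xi_l-y_l|\ge|\med\xi_l-y_l|$ hold together with probability
at least $\frac14$. Taking expectations of $|\xi_l-y_l|^2$ on the first event and
summing over $l$ gives the first bound. The second follows from the first.

We use Gebelein's inequality in the following form~\cite[Ch.~10]{Ja}. If $\xi$
and $\xi'$ are jointly Gaussian vectors whose canonical correlations are at most
$\kappa$, then
$|\mathrm{Cov}(f(\xi),f'(\xi'))|\le\kappa(\Var f(\xi)\Var f'(\xi'))^{1/2}$.
Summing over coordinates extends it to functions with values in a Hilbert space.

\begin{lemma}\label{lem:gir}
Suppose that, given some side variables, $w_0,\dots,w_L$ are independent
Gaussian vectors with covariances at least $cI$. Let $b_t$ be a function of
$w_{0:t-1}$, and let $0\le f\le1$. Both may depend on the side variables. Then:
\begin{enumerate}
\item[(i)] The law of $w+b$ has relative entropy at most $C\,\EXP|b|^2$ with
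respect to the law of $w$, both taken jointly with the side variables.
\item[(ii)] $\EXP[f(w+b);\,|b|\le K]\le e^{CK^2}(\EXP f(w))^{1/2}$ for every $K>0$.
\item[(iii)] $\EXP f(w)\le2\EXP f(w+b)+C\TM b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is the chain rule. Let $b'_t=b_t\mathbf 1\{|b_{0:t}|\le K\}$, so that
$|b'|\le\min(|b|,K)$ and $b'=b$ when $|b|\le K$. The Girsanov density $\Lambda$
of $b'$ satisfies $\EXP[\Lambda f(w+b')]=\EXP f(w)$ and
$\EXP\Lambda^{-1}\le e^{CK^2}$. Cauchy--Schwarz gives (ii). For (iii), take
$K=1$ and apply (i) and \eqref{eq:transfer} to $b'$.
\end{proof}

\subsubsection{Construction}
Fix a strategy and a horizon $T\ge1/\eps$ with $\cE_T\le\eps$. Let $L\ge1$ be an
integer with $2(L+1)\le1/\eps$, to be chosen later, and put
\[
 \delta^2=L\eps,\qquad S=L\,\cS_T .
\]
Every choice of $L$ below makes $\delta$ smaller than any required constant. By
Markov's inequality applied to disjoint blocks, there are $L+1$ consecutive
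times on which $\sum_t\EXP|e_t|^2\le C\delta^2$ and
$\frac1n\sum_{i,t}\EXP|\bar X^i_t|^2\le CS$. Relabel them $0,\dots,L$. The
\emph{past} consists of the initial states, the noises $W_t$ with $t<0$, and the
noises $V_t$ with $t\le0$.

Divide the subsystems into groups $G_1,G_2$ of size
$k=\max(1,\lfloor n/3\rfloor)$ and a group $G_3$ containing the rest. When
$n=2$ there is no third group. Let $\alpha_a=(|G_a|/n)^{1/2}$, so that
$\alpha_a^2\ge\frac15$ and $\alpha_1=\alpha_2$. Define
\[
 (x^a_t,\ u^a_t,\ v^a_t,\ w^a_t+\alpha_ao_t)
 =|G_a|^{-1/2}\sum_{i\in G_a}
 \big(\bar X^i_t,\ B(U^i_t-\hat U_t),\ V^i_t,\ W^i_t\big).
\]
Then
\begin{equation}\label{eq:aux}
 x^a_{t+1}=Ax^a_t+u^a_t+w^a_t,\qquad
 \sum_a\alpha_ax^a_t=0,\qquad \sum_a\alpha_au^a_t=e_t .
\end{equation}
Let $\Xi^a$ collect the deviations of $W^i_{0:L-1}$ and $V^i_{1:L}$,
$i\in G_a$, from their averages over $G_a$.

Freeze the past and $o=o_{0:L-1}$. This fixes $Z_{0:L}$, $\hat U_{0:L}$, $x^a_0$
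and $u^a_0$. The differences between states within a group are determined by
$\Xi^a$ and by the earlier actions of that group. By induction on $t$,
\begin{equation}\label{eq:info}
 u^a_t\ \text{is a Borel function of}\ (C^xx^a_s+v^a_s)_{1\le s\le t}
 \ \text{and}\ \Xi^a .
\end{equation}
So the \emph{data of group $a$}, namely $(w^a_{0:L-1},v^a_{1:L},\Xi^a)$,
determine $x^a=x^a_{1:L}$ causally.

Let $\Omega$ be the set of all $(x^a,v^a,\Xi^a)_a$ with $\sum_a\alpha_ax^a=0$.
Through \eqref{eq:aux} and \eqref{eq:info}, $u^a$, $w^a$ and $e$ are functions on
$\Omega$. For each group $j$, the variables $((w^a)_{a\ne j},v,\Xi)$ are
coordinates on $\Omega$. Define a law $\gamma_j$ on $\Omega$ in these
coordinates. The variables $v$ and $\Xi$ have their original law. Independently
of them, $(w^a_t)_{a\ne j}$ is centered Gaussian, i.i.d.\ in $t$, with
\[
 \mathrm{Cov}(w^a_t,w^{a'}_t)=(\mathbf 1\{a=a'\}-\alpha_a\alpha_{a'})\Sigma_W .
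\]
Let $\nu$ be the true conditional law on $\Omega$.

\begin{lemma}\label{lem:ref}
The frozen values can be chosen so that $\nu(|e|^2)\le C\delta^2$,
$\nu\big(\frac1n\sum_i|\bar X^i_{1:L}|^2\big)\le CS$, and
$H(\nu,\gamma_j)\le C\delta$ for every group $j$.
\end{lemma}
\begin{proof}
Before freezing, the normalized group noises $\omega^a=w^a+\alpha_ao$ are
independent and white with covariance $\Sigma_W$. Moreover,
$o=\sum_{a\ne j}\alpha_a\omega^a+\alpha_j(\omega^j+e/\alpha_j)$ on times
$0,\dots,L-1$. Apply Lemma~\ref{lem:gir}(i) to $\omega^j$, with the past and all
other noises as side variables. Removing the drift $e/\alpha_j$ changes the
joint law of the past and $(o,(w^a)_{a\ne j},v,\Xi)$ by at most $C\delta^2$ in
relative entropy. Without the drift, the conditional law given the past and $o$
is $\gamma_j$. The chain rule gives
$\EXP\,\mathrm{KL}(\nu\|\gamma_j)\le C\delta^2$. Markov's inequality now yields
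frozen values that satisfy all the bounds together.
\end{proof}

Fix such values. By \eqref{eq:transfer}, a bound on the mean of a
$[0,1]$-valued function \emph{transfers} between any two of $\nu,\gamma_j$, at
the price of a factor $2$ and a term $C\delta^2$. In particular,
$\TM e\le C\delta^2$ under each of these laws.

The data of group 1 have the same law $\gamma$ under $\gamma_2$ and, when
$n\ge3$, under $\gamma_3$. Expectations and medians of functions of these data
refer to $\gamma$ unless stated otherwise. The next lemma is what makes our
bounds uniform in $n$.

\begin{lemma}\label{lem:conc}
For every $\ell>0$ there is a constant vector $y$ with
$\gamma(|x^1-y|>\ell)\le C(S/\ell^2+\delta^2)$.
\end{lemma}
\begin{proof}
Write $x^1=\sum_{i\in G_1}\xi_i$, where $\xi_i=k^{-1/2}\bar X^i_{1:L}$ is a
function of $(W^i,V^i)$. Under $\gamma$ these noises have their original law
conditioned on $\sqrt n\MEAN W=o$. The canonical correlations between two
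subsystems are therefore at most $1/(n-1)$. By Gebelein's inequality,
$\Var\sum_if_i\le2\sum_i\Var f_i$ whenever $f_i$ depends only on $(W^i,V^i)$.

Let $N=\sum_i\min(|\xi_i|^2/\ell^2,1)$ and $\beta=\EXP\min(N,1)$. Transfer from
$\nu$ gives $\beta\le C(S/\ell^2+\delta^2)$, and we may assume
$\beta\le\frac12$. Since $\Var N\le2\EXP N$, Cauchy--Schwarz gives
\[
 (\EXP N)^2\le\beta\,\EXP[N+N^2]\le\beta\big(3\EXP N+(\EXP N)^2\big).
\]
Hence $\EXP N\le6\beta$. The sum $\sum_i\xi_i\mathbf 1\{|\xi_i|\le\ell\}$ differs
from $x^1$ with probability at most $\EXP N$, and its variance is at most
$2\ell^2\EXP N$. Let $y$ be its mean and apply Chebyshev's inequality.
\end{proof}

For a deterministic sequence $h=h_{1:t}$, set $h_0=0$ and
$(\partial h)_s=h_{s+1}-Ah_s$ for $0\le s<t$.

\subsection{Three or more unstable subsystems}

In this subsection $\varrho>1$, and either $n\ge3$ or the strategy is affine.
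For a deterministic $h=h_{1:t}$ with $t\le L$, let $\tau_h$ add $h$ to
$x^1_{1:t}$ and subtract it from $x^2_{1:t}$. This maps $\Omega$ to itself.
Define the \emph{response} of group 1 and its median by
\[
 r^h=u^1_{1:t}\circ\tau_h-u^1_{1:t},\qquad \phi(h)=\med r^h .
\]
The component $\phi_s(h)$ depends only on $h_{1:s}$. The map $\tau_h$ changes
$w^1_s$ by
\[
 b^h_s=(\partial h)_s-r^h_s\qquad(0\le s<t,\ r^h_0=0).
\]
This is a function of $w^1_{0:s-1}$, $v^1$ and $\Xi^1$, so
Lemma~\ref{lem:gir} applies to it. Call $h$ \emph{admissible} if
$\gamma(|b^h|\le1)\ge\frac12$.

\begin{lemma}[Small shifts]\label{lem:small}
If $|h|\le1$, then $|\phi(h)|\le C\delta^{1/2}$.
\end{lemma}
\begin{proof}
Under $\gamma_1$, the noise $v^1$ is independent of all the $x^a$, of $\Xi$ and
of the other $v^a$. By \eqref{eq:info}, adding $C^xh$ to $v^1$ with these held
fixed changes $e_{1:t}$ by $\alpha_1r^h$. Lemma~\ref{lem:gir}(ii) gives
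$\TM{e_{1:t}+\alpha_1r^h}\le C\delta$. Hence $\TM{r^h}\le C\delta$ under
$\gamma_1$. Transfer to $\gamma$ and use \eqref{eq:median}.
\end{proof}

The next lemma improves the probability $\frac12$ in the definition of
admissibility to $1-C\delta$. This stops errors from accumulating over the
window. It is the only step that needs a third group.

\begin{lemma}[Self-correction]\label{lem:blr}
If $h$ is admissible, then
\[
 \TM{r^h-\phi(h)}\le C\delta,\qquad \gamma(|b^h|>2)\le C\delta,\qquad
 |\phi(2h)-2\phi(h)|\le C\delta^{1/4}.
\]
\end{lemma}
\begin{proof}
For an affine strategy, $r^h$ is deterministic and linear in $h$, and the claims
are immediate. So let $n\ge3$. Put $r=r^h$ and
$r'=u^2_{1:t}-u^2_{1:t}\circ\tau_h$. For $y\in\reals^{td}$, let
$b(y)=((\partial h)_s-y_s)_{0\le s<t}$, with $y_0=0$. By \eqref{eq:aux},
\[
 e_{1:t}\circ\tau_h-e_{1:t}=\alpha_1(r-r').
\]
In the coordinates of $\gamma_2$, up to time $t-1$, the map $\tau_h$ only adds
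$b(r)$ to $w^1$. In those of $\gamma_1$, it only subtracts $b(r')$ from $w^2$.
In each case the shifted noise has conditional covariance $\Sigma_W/2$ given the
other coordinates. Apply Lemma~\ref{lem:gir}(ii) to $\min(|e_{1:t}|^2,1)$ under
each of these two laws, and transfer the results to $\gamma_3$. This gives
\begin{equation}\label{eq:agree}
 \gamma_3\Big(\min(|r-r'|^2,1)\,
 \mathbf 1\{\min(|b(r)|,|b(r')|)\le2\}\Big)\le C\delta .
\end{equation}

The Gaussian kernel is positive definite, so there is a map $\Phi_0$ into a
Hilbert space with inner products
$\Phi_0(y)\cdot\Phi_0(y')=e^{-|y-y'|^2}$. Let
$\chi(s)=\min(1,(2-s)^+)$ and $\Phi(y)=\chi(|b(y)|)\Phi_0(y)$. Then
$|\Phi(y)-\Phi(y')|^2\le C\min(|y-y'|^2,1)$, and $\Phi$ vanishes where
$|b|\ge2$. By \eqref{eq:agree},
$\gamma_3(|\Phi(r)-\Phi(r')|^2)\le C\delta$.

Now $r$ depends on the data of group 1 and $r'$ on the data of group 2. Under
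$\gamma_3$, the canonical correlations of these data are at most
$k/(n-k)\le\frac12$. Gebelein's inequality gives
\[
 \Var\Phi(r)\le2\gamma_3(|\Phi(r)-\Phi(r')|^2)\le C\delta .
\]
Compare $r$ with an independent copy. Since $h$ is admissible, some value $y$ of
the copy satisfies $|b(y)|\le1$ and $\EXP|\Phi(r)-\Phi(y)|^2\le C\delta$. The
vector $\Phi(y)=\Phi_0(y)$ has unit length, and $\Phi(r)$ is a multiple of
$\Phi_0(r)$. Therefore
\[
 |\Phi(r)-\Phi(y)|^2\ge1-e^{-2|r-y|^2}\ge\tfrac12\min(|r-y|^2,1).
\]
Thus $\TM{r-y}\le C\delta$. The first claim follows from \eqref{eq:median}, and
the second from $|b(r)|\le1+|r-y|$.

Finally, $r^{2h}=r^h+r^h\circ\tau_h$. The first two claims and
Lemma~\ref{lem:gir}(ii) give $\TM{r^h\circ\tau_h-\phi(h)}\le C\delta^{1/2}$. So
$\TM{r^{2h}-2\phi(h)}\le C\delta^{1/2}$, and \eqref{eq:median} gives the third
claim.
\end{proof}

\begin{lemma}\label{lem:ray}
Let $|h_1|=\frac12$ and $h_{t+1}=Ah_t+\phi_t(h_{1:t})$. For every $t\le L$, the
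sequence $h_{1:t}$ is admissible and
$|\phi(h_{1:t})|\le C\delta^{1/4}|h_{1:t}|$.
\end{lemma}
\begin{proof}
We show by induction on $t$ that $2^{-j}h_{1:t}$ is admissible for every integer
$j\ge0$. For $t=1$ the drift is $2^{-j}h_1$, so this is clear.

Assume the statement for $t$, and write $h=h_{1:t}$. The third claim of
Lemma~\ref{lem:blr} gives
\begin{equation}\label{eq:hyers}
 |\phi(2^{-j}h)-2^{-j}\phi(h)|
 \le\sum_{l=1}^j2^{l-j}\big|\phi(2^{-l}h)-\tfrac12\phi(2^{1-l}h)\big|
 \le C\delta^{1/4}.
\end{equation}
The drift of $2^{-j}h_{1:t+1}$ is
$\big(2^{-j}h_1,\ 2^{-j}\phi(h)-r^{2^{-j}h}\big)$. By \eqref{eq:hyers} and the
first claim of Lemma~\ref{lem:blr}, its norm is at most
$\frac12+C\delta^{1/4}+\frac14\le1$ with probability at least $1-C\delta$. The
constants do not depend on $t$ or $j$, so the induction closes.

For the last claim, take the least $j\ge0$ with $2^{-j}|h|\le1$. Then
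$2^j\le2|h|$, and Lemma~\ref{lem:small} and \eqref{eq:hyers} give the bound.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:trade}(a), and in
(b) for affine strategies]
Split $\reals^d$ into the invariant subspaces $\mathcal V^+$ and $\mathcal V^-$
of eigenvalues with modulus $>1$ and $\le1$. Choose Euclidean norms on them and
numbers $1<a_-<a_+$ so that $A$ expands $\mathcal V^+$ by at least $a_+$ and
$\mathcal V^-$ by at most $a_-$. Take $h_1\in\mathcal V^+$ in
Lemma~\ref{lem:ray}, and let $N^\pm_t$ be the norms of the two components of the
sequence $h_{1:t}$. Since $h_{2:t+1}=Ah_{1:t}+\phi(h_{1:t})$,
\[
 N^+_{t+1}\ge a_+N^+_t-C\delta^{1/4}(N^+_t+N^-_t),\qquad
 N^-_{t+1}\le a_-N^-_t+C\delta^{1/4}(N^+_t+N^-_t).
\]
For small $\delta$, induction gives $N^-_t\le N^+_t$ and
$N^+_{t+1}\ge a_-N^+_t$. So $h=h_{1:L}$ satisfies $|h|\ge c\,a_-^L$.

Apply Lemma~\ref{lem:conc} with $\ell=|h|/3$, and let
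$\beta=\gamma(|x^1-y|>\ell)$. At least one of $x^1$ and $x^1+h$ is farther than
$\ell$ from $y$. Admissibility and Lemma~\ref{lem:gir}(ii) give
$\frac12\le\beta+C\sqrt\beta$. Hence $S\ge c|h|^2$ when $\delta$ is small. Take
$L=\lfloor c_0/\eps\rfloor$ with $c_0$ a small constant, so that
$\delta^2\le c_0$. Then $\cS_T\ge c\,a_-^{2L}/L\ge e^{c/\eps}$ for small $\eps$.
\end{proof}

Here and in the next two subsections, the bound on $\cS^*(\eps)$ follows from
the finite-horizon bound applied with $2\eps$.

\subsection{Two unstable subsystems}

Let $n=2$ and $\varrho>1$. The actions may now jump. We show that the state
cannot avoid the places where they do.

\begin{proof}[Proof of the general lower bound in Theorem~\ref{thm:trade}(b)]
The groups are single subsystems, so there is no $\Xi$. For $x\in\reals^{td}$,
consider $u^1_t(C^xx+v^1_{1:t})$ as a function of $v^1$ alone. Let
$u^\circ_t(x)$ be its median, and let
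$q_t(x)=\TM{u^1_t(C^xx+v^1_{1:t})-u^\circ_t(x)}$. We have
$u^1+u^2=\sqrt2\,e$, and under $\gamma_1$ the noise $v^1$ is independent of
$(x^1,u^2)$. So \eqref{eq:median} and transfer give
\begin{equation}\label{eq:q}
 \EXP\,q_t(x^1_{1:t})\le C\delta^2 .
\end{equation}

\emph{Step 1: smoothing.} Let $\theta=c_0L^{-2d-2}$ with $c_0$ small, and let
$\mathcal G_t=\{q_t\le\theta\}$. If $x\in\mathcal G_t$ and $|x'-x|\le1$, then
\begin{equation}\label{eq:osc}
 |u^\circ_t(x')-u^\circ_t(x)|\le C\sqrt{q_t(x)} .
\end{equation}
Indeed, the action at $x$ is farther than $K\sqrt{q_t(x)}$ from $u^\circ_t(x)$
with probability at most $K^{-2}$, provided $K^2\theta<1$. By
Lemma~\ref{lem:gir}(ii), the action at $x'$ is that far from $u^\circ_t(x)$ with
probability at most $C/K$. For a large constant $K$ this is below $\frac12$,
which locates each coordinate of the median.

Let $\tilde u_t(x)$ be the average of $u^\circ_t$ over the ball of radius
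$\frac12$ about $x$, or zero if that average is undefined. Two such balls with
centers at distance $s$ differ in a fraction at most $CLs$ of their volume. By
\eqref{eq:osc}, $\tilde u_t$ is therefore locally $CL\sqrt\theta$-Lipschitz on
the open $\frac12$-neighborhood $\mathcal G^+_t$ of $\mathcal G_t$. Also
$|\tilde u_t-u^\circ_t|\le C\sqrt{q_t}$ on $\mathcal G_t$. Put
$\tilde u_0=u^1_0$. Summing over $t$ and using \eqref{eq:q}, we get
$\TM{u^1-\tilde u(x^1)}\le CL\delta^2/\theta$.

Define $\tilde x$ by $\tilde x_0=x^1_0$ and
$\tilde x_{t+1}=A\tilde x_t+\tilde u_t(\tilde x_{1:t})+w^1_t$. The process $x^1$
solves this recursion with noise $w^1+u^1-\tilde u(x^1)$. By
Lemma~\ref{lem:gir}(iii), every Borel set $\mathcal B$ satisfies
\begin{equation}\label{eq:smooth}
 \gamma(\tilde x\in\mathcal B)\le2\gamma(x^1\in\mathcal B)+CL\delta^2/\theta .
\end{equation}

\emph{Step 2: following a curve.} Choose a nonzero real part $y$ of an
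eigenvector whose eigenvalue has modulus $\varrho$, so that
$|A^ty|\asymp\varrho^t$. Fix $w^1$. For $s\in[0,1]$, let $\tilde x(s)$ be the
solution with $w^1_0+sy$ in place of $w^1_0$. Say that the curve \emph{exits} at
time $t$ if $\tilde x_{1:t}(s)\notin\mathcal G^+_t$ for some $s$.

If it does not exit before $t$, then $s\mapsto\tilde x_t(s)-sA^{t-1}y$ has
Lipschitz constant at most $\frac12|A^{t-1}y|$. To see this by induction, note
that the map equals a constant plus
$\sum_{l=1}^{t-1}A^{t-1-l}\tilde u_l(\tilde x_{1:l}(s))$. The induction
hypothesis makes $\tilde x_{1:l}(\cdot)$ a $C\varrho^l$-Lipschitz map, and
$\|A^j\|\le CL^{d-1}\varrho^j$ for $j\le L$. So the Lipschitz constant is at
most $CL^{d+1}\sqrt\theta\,\varrho^t$, which suffices when $c_0$ is small.

Define
\[
 \mathcal B_1=\{x:x_{1:t}\notin\mathcal G_t\text{ for some }t\},\qquad
 \mathcal B_2=\{x:|x_L|\ge|A^{L-1}y|/8\}.
\]
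If the curve exits, it is $C\varrho^L$-Lipschitz up to and including its first
exit time. It then lies in $\mathcal B_1$ on an interval of length
$c\varrho^{-L}$. If it never exits, then
$|\tilde x_L(s)-\tilde x_L(s')|\ge\frac12|A^{L-1}y|\,|s-s'|$, and it lies in
$\mathcal B_2$ for at least half of the values of $s$.

Integrate this alternative over $w^1$, with $w^1_0$ restricted to a fixed ball
of probability $\frac12$. On that ball, the shift by $sy$ changes the density by
a bounded factor. Using \eqref{eq:q}, \eqref{eq:smooth} and
Lemma~\ref{lem:ref}, we obtain
\[
 c\le\varrho^L\gamma(\tilde x\in\mathcal B_1)+\gamma(\tilde x\in\mathcal B_2)
 \le C\big(\varrho^LL^{2d+4}\eps+S\varrho^{-2L}\big).
\]
Take the largest $L$ for which $C\varrho^LL^{2d+4}\eps\le c/2$. Then
$L\le C\log(1/\eps)$ and
$\cS_T\ge c\varrho^{2L}/L\ge c\,\eps^{-2}L^{-4d-9}$.
\end{proof}

\subsection{Spectral radius one}

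\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:trade}(c)]
Take $L=\lfloor\eps^{-1/(2m+1)}\rfloor$, so that $\delta\le L^{-m}$. In a
suitable complex basis, $A$ has a block $\mu(I+N)$ of size $m$, where $|\mu|=1$
and $N$ is the upper shift. If $(\partial h)_s$ is $\mu^s$ times the last basis
vector of the block, then the first coordinate of $h_t$ is
$\mu^{t-1}\binom tm$. Hence $\|\partial^{-1}\|\ge cL^m$ for large $L$. Since
$\partial$ is real, there is a real $h=h_{1:L}$ with $|h|=1$ and
$|\partial h|\le CL^{-m}$.

Let $\mathsf N$ and $\mathsf N'$ be the laws of $v^1$ and $v^1+C^xh$. Take
densities of $(x^1,v^1,\Xi^1)$ with respect to the product of Lebesgue measure,
$\mathsf N$ and the law of $\Xi^1$. The triangular map $x^1\mapsto w^1$ preserves
Lebesgue measure. So the density under $\gamma$ is $f=\varphi(w^1)$, where
$\varphi$ is the Gaussian density of $w^1$. Under $\gamma_1$, $x^1$ is
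independent of $(v^1,\Xi^1)$, so the density is a function $\pi(x)$. Put
\[
 \pi'(x)=\pi(x+h),\qquad
 f'(x,v,\Xi)=f(x+h,v-C^xh,\Xi)=\varphi(w^1+\partial h),
\]
where the last equality is \eqref{eq:info}.

In $L^2$ of the product measure, $\|\sqrt\pi-\sqrt f\|\le C\delta$ and
$\|\sqrt f-\sqrt{f'}\|\le C|\partial h|$. With $\mathsf N'$ in place of
$\mathsf N$, translation gives $\|\sqrt{f'}-\sqrt{\pi'}\|\le C\delta$. All three
bounds hold with the measure $\min(\mathsf N,\mathsf N')$, whose mass is at
least $c$ because $|h|=1$. Therefore $H(\pi,\pi')\le CL^{-m}$.

By the triangle inequality, $H(\pi,\pi(\cdot+jh))\le\frac14$ for
$j=\lfloor cL^m\rfloor$. A ball of radius $j/3$ is disjoint from its translate
by $jh$. By \eqref{eq:transfer}, $\pi$ gives mass at least $\frac14$ to the
complement of every such ball. Lemma~\ref{lem:conc}, transferred to $\gamma_1$,
now gives $S\ge cL^{2m}$. Hence $\cS_T\ge cL^{2m-1}$.
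\end{proof}

\subsection{Strategies that attain the bounds}\label{sec:upper}

For small $\eps$ we construct strategies with
\begin{equation}\label{eq:goal}
 \limsup_T\frac1T\sum_{t\le T}n\EXP|\MEAN{\tilde U_t}|^2\le C\eps
\end{equation}
and with $\sup_t\EXP c^x_t$ at most the upper bound in
Theorem~\ref{thm:trade}. Rescaling $\eps$ then completes the proof of that
theorem. Let $F=A+BK^x$, which is stable.

The linear laws have a common form. Controller $i$ runs
\[
 \tilde U^i_t=K^x\psi^i_t,\qquad \psi^i_{t+1}=F\psi^i_t-f^i_t,\qquad \psi^i_1=0,
\]
where $f^i$ is a causal linear function, the same for all $i$, of
$y^i=\hat X^i-Z-\psi^i$. For $\zeta^i=\bar X^i-\bar\psi^i$ we have
\begin{equation}\label{eq:virtual}
 \zeta^i_{t+1}=A\zeta^i_t+\bar f^i_t+\bar W^i_t,\qquad
 \bar y^i_t=\zeta^i_t-\bar E^i_t,\qquad
 \MEAN{y_t}=-\MEAN{E_t}-\MEAN{\psi_t}.
\end{equation}
Because $F$ is stable, uniform bounds on the second moments of $\zeta^i$ and
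$\bar f^i$ bound $\EXP c^x_t$.

\subsubsection{Periodic bursts ($\varrho>1$, $n\ge2$)}
Let $L=\lceil1/\eps\rceil$. Set $f^i_t=-Ay^i_t$ when $L$ divides $t$, and
$f^i_t=0$ otherwise. At a burst,
\[
 \zeta^i_{t+1}=A\bar E^i_t+\bar W^i_t,\qquad
 \MEAN{\psi_{t+1}}=(F-A)\MEAN{\psi_t}-A\MEAN{E_t}.
\]
So $\zeta^i$ is reset every $L$ steps, and $\EXP c^x_t\le e^{CL}$. Between
bursts, $\MEAN\psi$ is multiplied by $F$ at each step. For large $L$ we have
$\|F^{L-1}(F-A)\|\le\frac12$, and also $n\EXP|\MEAN{E_t}|^2\le C$. Hence the sum
of $n\EXP|\MEAN{\psi_t}|^2$ over each period is at most $C$, which gives
\eqref{eq:goal}.

\subsubsection{Low gain ($\varrho=1$, $n\ge2$)}
Treat the Jordan blocks of $A$ separately, using conjugate filters on conjugate
blocks so that $f^i$ is real. On stable blocks let $f^i=0$. For a block
$\mu(I+N)$ of size $l$ with $|\mu|=1$, put $\omega=\eps^{1/(2l+1)}$.

For a fixed small $\tau>0$, the stable and strictly proper controller
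$-((s+1)^l-s^l)/(1+\tau s)^l$ stabilizes the continuous-time plant $s^{-l}$.
Indeed, as $\tau\to0$, $l$ closed-loop poles tend to $-1$, and the other $l$
satisfy $\tau s\to-1$. Let $(G,b_*,k_*)$ be a minimal realization. Controller $i$
runs
\[
 \vartheta_{t+1}=\mu(\vartheta_t+\omega G\vartheta_t+\omega b_*y^i_{t,1}),\qquad
 f^i_{t,l}=\mu\omega^lk_*^\TRANS\vartheta_t,\qquad\vartheta_1=0,
\]
and the other coordinates of $f^i$ in the block are zero.

In the variables $(\omega^{1-j}\zeta^i_{t,j})_{j\le l}$ and $\bar\vartheta^i_t$,
the closed-loop matrix is $\mu(I+\omega G')$ for a fixed Hurwitz matrix $G'$.
Its powers have norm at most $Ce^{-c\omega t}$. White noise enters with gain at
most $C\omega^{1-l}$, and the estimation error enters with gain at most
$C\omega$. So the second moments are at most
$C\omega^{1-2l}\le C\eps^{-(2m-1)/(2m+1)}$.

The impulse response from $y^i$ to $f^i$ on this block is at most
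$C\omega^{l+1}e^{-c\omega t}$. Its $\ell^1$ norm tends to zero with $\eps$, and
its squared $\ell^2$ norm is at most $C\eps$. Apply a Neumann series in $\ell^1$
to the last equation of \eqref{eq:virtual}. It shows that the response from
$\MEAN E$ to $\MEAN\psi$ also has squared $\ell^2$ norm at most $C\eps$. Since
$\sqrt n\MEAN E$ is a fixed stable filter of independent inputs with bounded
covariances, \eqref{eq:goal} follows.

\subsubsection{Quantization with rare signals ($\varrho>1$, $n=2$)}
Both controllers can estimate $x_t=\bar X^1_t$, through
\[
 y^1_t=\hat X^1_t-Z_t=x_t-E^1_t,\qquad y^2_t=Z_t-\hat X^2_t=x_t+E^2_t .
\]
Let $M=\eps^{-1}(\log\frac1\eps)^{3/2}$ and $r=K\sqrt{\log M}$, with $K$ a large
constant. Work in cycles of a fixed length $L_0\ge2$ with
$\|F^{L_0-1}A\|\le\frac12$. In each cycle use $d+1$ grids of cubes of side $M$.
Grid $j\in\{0,\dots,d\}$ is grid $0$ translated by $\frac{jM}{d+1}(1,\dots,1)$.
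For large $M$, each coordinate of a point is within $r$ of a wall of at most one
grid. So every point is farther than $r$ from all walls of some grid.

At the start $t$ of a cycle, controller 1 finds the least such $j$ for $y^1_t$.
It applies $\tilde U^1_t=jr\,u_*$, where $u_*$ is a fixed vector with
$Bu_*\ne0$, while $\tilde U^2_t=0$. Both controllers then observe
\[
 Z_{t+1}-(A+D+BK^z)Z_t=\tfrac12jrBu_*+\MEAN{W_t}
\]
and decode the same nearest index $\hat\jmath\in\{0,\dots,d\}$. Controller $i$
rounds $y^i_t$ to the center $q^i$ of its cube in grid $\hat\jmath$. For
$1\le l<L_0$ they apply
\[
 \tilde U^1_{t+l}=K^xF^{l-1}Aq^1,\qquad \tilde U^2_{t+l}=-K^xF^{l-1}Aq^2 .
\]

Let $q=(q^1+q^2)/2$. Up to noise and a term of size $Cr$, the state $x_{t+L_0}$
equals $A^{L_0}(x_t-q)+F^{L_0-1}Aq$. Also $|q^i-x_t|\le CM+|E^i_t|$. In the root
mean square norm, $\|x_{t+L_0}\|\le\frac12\|x_t\|+CM$. Hence
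$\EXP c^x_t\le CM^2$ at all times.

We have $q^1=q^2$ unless $\hat\jmath\ne j$ or $|E^1_t+E^2_t|>r$. For large $K$
these events have probability at most $CM^{-6}$. Cauchy--Schwarz gives
$\EXP|q^1-q^2|^2\le C/M$. Finally, a uniformly random position of grid $0$ gives
$\PR(j\ne0)\le2dr/M$. So, cycle by cycle, we can fix in advance a deterministic
position that satisfies this bound. The sum of $\EXP|\MEAN{\tilde U}|^2$ over a
cycle is then at most $Cr^3/M\le C\eps$. This proves \eqref{eq:goal} and
completes the proof of Theorem~\ref{thm:trade}.

\subsection{Proof of Theorem~\ref{thm:gap}}

The law $\tilde U^i_t=K^x(\hat X^i_t-Z_t)$ has the same deviations
as~\eqref{eq:central}, and $\MEAN{\tilde U_t}=-K^x\MEAN{E_t}$. By
\eqref{eq:sandwich}, $\Delta\le C\lambda$ in all cases. If $\varrho<1$, the law
$\tilde U^i_t=0$ gives $\Delta\le C$.

Now let $\varrho\ge1$, and let $f_-(\eps)$ and $f_+(\eps)$ be the relevant lower
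and upper bounds in Theorem~\ref{thm:trade}. By the finite-horizon part of that
theorem, the limit point in \eqref{eq:sandwich} has either $\cE\ge\eps$ or
$\cS\ge f_-(\eps)$. Moreover, $f_-(\eps)\to\infty$ as $\eps\to0$. Together with
Section~\ref{sec:upper}, this gives a constant $\eps_1>0$ such that
\[
 c\min\big(\lambda\eps,f_-(\eps)\big)\le\Delta
 \le C\big(\lambda\eps'+f_+(\eps')\big)\qquad(0<\eps,\eps'\le\eps_1).
\]
The same argument applies within the class of affine strategies.

For $\lambda$ in any bounded range, $\eps=\eps_1$ gives $\Delta\asymp\lambda$.
For large $\lambda$ we choose as follows. In (a) and the affine case of (b), take
$\eps=c_1/\log\lambda$ and $\eps'=C_1/\log\lambda$, with $c_1$ small and $C_1$
large. In the general case of (b), take $\eps=\lambda^{-1/3}$ and
$\eps'=\lambda^{-1/3}\log\lambda$. In (c), take
$\eps=\eps'=\lambda^{-(2m+1)/(4m)}$. \qed

\section{Numerical example}\label{sec:example}

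Consider scalar subsystems with $B=C^x=Q=R=1$, $D=C^z=0$ and unit variances.

First take $A=1$ and $p=0$, and minimize the total cost over two steps, as in
the finite-horizon setting of~\cite{AM}. The best last action is zero. The best
first action is $-\frac12$ times the conditional mean of $X^i_1$, and the total
cost is $\frac52$ plus half the conditional variance. Given $Z_1$, the state
$X^i_1$ has variance $1-\frac1n$. So the optimal decentralized law is
\[
 U^i_1=-\frac12\Big[Z_1+\frac{n-1}{2n-1}(Y^i_1-Z_1)\Big],
\]
with conditional variance $\frac{n-1}{2n-1}$. The centralized estimate is
$Z_1+\frac12(Y^i_1-\MEAN{Y_1})$, with conditional variance $\frac{n-1}{2n}$. The
two costs differ by $\frac{n-1}{4n(2n-1)}$, which is $\frac1{24}$ for $n=2$. Thus
the two optimal costs in the noisy model of~\cite{AM} are unequal, and the
optimal law depends on $n$.

Now take $A=2$. Apply $\tilde U^i_t=-2(Y^i_t-Z_t)$ once every $L$ steps and
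$\tilde U^i_t=0$ otherwise. A direct computation gives
\[
 \cE_T\to\frac4L,\qquad
 \cS_T\to\Big(1-\frac1n\Big)\Big(\frac{16(4^L-1)}{9L}-\frac13\Big).
\]
With this law, a prediction error $20\%$ above the minimum needs $L=20$ and a
local variance of about $10^{11}(1-\frac1n)$. Other laws may improve the constant
in the exponent. By Theorem~\ref{thm:trade}, none removes the exponential growth
when $n\ge3$.

\section{Conclusion}

Under assumption (A), mean-field sharing with noisy observations never achieves
the centralized average cost if $A$ has an eigenvalue on or outside the unit
circle. We determined the gap up to constants, uniformly in the population size
and the mean-field weight, except for two unstable subsystems, where a
logarithmic factor remains. That is also the only one of these cases in which
nonlinear laws improve on linear ones by more than a constant factor.

The sharp constant in the exponent of Theorem~\ref{thm:trade}(a) is left open,
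as are models with singular noise covariances. For design, the missing signal is
easy to name. If the average measurement $\MEAN{Y_t}$ is broadcast along with
$Z_t$, every controller can compute $\MEAN{\hat X_t}$ and apply the centralized
law~\eqref{eq:central}.

\end{document}
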